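# Matrix measure thresholds for spatial uniformity under nonlinear diffusion, and a related synchronization problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider systems $u_t=F(u,t)+\Delta h(u)$ with Neumann boundary conditions, where each component of $h$ is a nondecreasing function of its own species. We ask for which $\lambda$ a negative upper bound on a diagonally weighted $L^p$ matrix measure of $J_F-\lambda J_h$ forces the classical solutions of every such system to become spatially uniform. On an interval, the threshold is the first nonzero Neumann eigenvalue for $p=1$, and exactly one quarter of it for $1<p\le2$. On every smooth bounded domain of dimension at least two, it is positive for $p=1$ and zero for every $p>1$, including the Euclidean case. For the analogous networks of ODEs, we determine the Euclidean threshold on every connected, undirected, unweighted graph.

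## 1 Introduction

Contraction methods obtain global information about a nonlinear system from a pointwise bound on a matrix measure of its Jacobian. For diffusively coupled systems, they show that spatial differences die out without any knowledge of the motion that remains.

The usual hypothesis is $\sup M[J_F-\lambda_2D]<0$. Here $D$ is a constant diffusion matrix and $\lambda_2$ is the first nonzero Laplacian eigenvalue. This condition refines the large-diffusion results of Conway, Hoff and Smoller [6]. Arcak [4] proved that, in weighted Euclidean norms, it suffices on all domains and graphs, and Shafi [20] allowed diffusion that varies in space. Aminzare and Sontag [1, 2] treated weighted $L^1$ norms on an interval, and non-Euclidean norms on several families of graphs; see also [14]. For linear diffusion, the Euclidean theory is thus the most complete one.

Diffusion is allowed to be nonlinear at one place in [1]. For two compartments exchanging the flux $h(x_2)-h(x_1)$, the condition $\sup M[J_F-2J_h]<0$ gives synchronization in any norm. This observation goes back to Wang and Slotine [21]. The number $2$ is $\lambda_2$ for a single edge, and the two Jacobians are evaluated *at the same state*. We ask what replaces the number $2$ on a spatial domain or a larger graph.

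Earlier global results for nonlinear coupling that we know of use a bound on the slope of the coupling that is uniform in the state [8, 16], or structural conditions adapted to a quadratic Lyapunov function [18]. We have not found the pointwise question in the literature.

Assume that $h$ acts on each species separately and is nondecreasing. Let $\Lambda_p$ be the supremum of the constants that work for all such systems, in diagonally weighted $L^p$ norms. We prove the following.

| domain | $p=1$ | $1<p\le2$ | $2<p\le\infty$ |
|---|---|---|---|
| $(0,L)$ | $\Lambda_1=\dfrac{\pi^2}{L^2}$ | $\Lambda_p=\dfrac{\pi^2}{4L^2}$ | $2^{-p}\dfrac{\pi^2}{L^2}\le\Lambda_p\le\dfrac{\pi^2}{4L^2}$ |
| smooth, bounded, dimension $\ge2$ | $\Lambda_1>0$ | $\Lambda_p=0$ | $\Lambda_p=0$ |

The roles of the norms are therefore reversed. The $L^1$ threshold of [1] is unchanged, while the Euclidean threshold loses a factor of four on an interval and vanishes in higher dimensions. On unweighted graphs that are not complete, the Euclidean threshold is an invariant associated with two random walks scheduled by an adversary.

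Section 2 fixes notation and Section 3 motivates the condition. Section 4 treats PDEs and Section 5 treats networks. Two constructions are deferred to the Appendix.

## 2 Preliminaries

For a positive diagonal matrix $Q$ and $1\le p\le\infty$, let $\|x\|_{p,Q}=\|Qx\|_p$. The induced matrix measure is
$$M_{p,Q}[A]=\lim_{s\to0^+}\frac{\|I+sA\|_{p,Q}-1}{s}.$$
It is subadditive and is bounded by the operator norm. For a diagonal matrix it equals the largest diagonal entry.

The following assumptions hold throughout.

- $V\subseteq\mathbb R^n$ is convex.
- $F:V\times[0,\infty)\to\mathbb R^n$ is continuous, and is $C^1$ in the state.
- $h(x)=(h_1(x_1),\dots,h_n(x_n))$, where $h_k$ is $C^2$ and nondecreasing on the $k$th coordinate projection of $V$.

Degenerate diffusion and immobile species are allowed. We write
$$c=c(\lambda)=\sup_{(x,t)}M_{p,Q}\big[J_F(x,t)-\lambda J_h(x)\big],$$
and assume in all estimates that this number is finite. Since $M_{p,Q}[-J_h]\le0$, it is nonincreasing in $\lambda$. The change of variables $x\mapsto Qx$ preserves our assumptions, so we take $Q=I$ in all proofs.

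**Lemma 1.** *Let $x,y\in V$. Suppose that $\sigma$ has dual norm at most $1$ and that $\sigma\cdot(x-y)=\|x-y\|_p$. Then*
$$\sigma\cdot\big(F(x,t)-F(y,t)\big)\le c\|x-y\|_p+\lambda\,\sigma\cdot\big(h(x)-h(y)\big).$$

*Proof.* Put $z=x-y$. From $\|z+sAz\|_p\ge\|z\|_p+s\,\sigma\cdot Az$ we get $\sigma\cdot Az\le M_p[A]\|z\|_p$. Apply this to $A=J_F-\lambda J_h$ and integrate along the segment from $y$ to $x$. ∎

For $p=1$ we use $\sigma=\operatorname{sgn}(x-y)$, taken componentwise with $\operatorname{sgn}0=0$. Monotonicity of $h$ then gives
$$\sigma\cdot\big(h(x)-h(y)\big)=\|h(x)-h(y)\|_1.\tag{1}$$

## 3 Motivation

### Linearization

Linearize $u_t=F(u,t)+\Delta h(u)$ about a spatially uniform solution. The mode with Laplacian eigenvalue $\lambda_j$ satisfies $\dot\alpha=(J_F-\lambda_jJ_h)\alpha$. If $c(\lambda_2)<0$, every nonconstant mode decays, along every uniform solution. So $\lambda_2$ is the natural candidate for the threshold in every norm.

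### An autocatalytic model

Consider, for $u\ge0$ on $(0,L)$, with constants $a,b>0$ and an input $z(t)\geq0$,
$$u_t=z(t)-au+bu^2-u^3+(u^2)_{\omega\omega}.$$
The smallest diffusivity is zero. Replacing $h'$ by its infimum therefore ignores diffusion and requires $b<\sqrt{3a}$.

In contrast, $J_F-\lambda J_h=-a+2(b-\lambda)u-3u^2$. Theorem 1 below gives spatial uniformity of classical solutions whenever $b<\sqrt{3a}+\pi^2/L^2$.

## 4 Convergence to uniform solutions under nonlinear diffusion

Let $\Omega\subset\mathbb R^m$ be a bounded connected open set with $C^\infty$ boundary and outward normal $\mathbf n$. We study
$$u_t=F(u,t)+\Delta h(u)\ \text{ in }\Omega,\qquad \partial_{\mathbf n}u=0\ \text{ on }\partial\Omega.\tag{2}$$
A *solution* is a function $u:\bar\Omega\times[0,\infty)\to V$ satisfying (2), such that $u$, $u_t$, $\nabla u$ and $\nabla^2u$ are continuous. As in [1], the estimates concern solutions that are assumed to exist. We call a function *Neumann* if its normal derivative vanishes on $\partial\Omega$.

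**Definition 1.** A number $\lambda>0$ is *$p$-admissible* if, for all $n,V,Q,F,h$, the condition $c(\lambda)<0$ implies that every solution, minus its spatial mean, tends to zero in $L^1(\Omega)$. The *threshold* $\Lambda_p(\Omega)$ is the supremum of the $p$-admissible numbers, or $0$ if there are none.

We always have $\Lambda_p\le\lambda_2$. Indeed, for $F(u)=\lambda_2u$ and $h(u)=u$, a second Neumann eigenfunction is a steady state.

### The $L^1$ norm

**Theorem 1.** *Let $p=1$. There is $\lambda_*>0$, depending only on $\Omega$, such that for $0<\lambda<\lambda_*$ every solution of (2) satisfies*
$$\iint_{\Omega^2}\|u(\omega,t)-u(\xi,t)\|_{1,Q}\,d\omega\,d\xi\le Ce^{ct}\max_{\omega,\xi}\|u(\omega,0)-u(\xi,0)\|_{1,Q}.$$
*The constant $C$ depends only on $\Omega$ and $\lambda$. If $\Omega$ is convex with diameter $d$, one can take $\lambda_*=\pi^2/d^2$.*

The number $\pi^2/d^2$ is the Payne–Weinberger lower bound for $\lambda_2$ [19].

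The proof uses the sign multipliers of $L^1$ theory [5, 15] and the two-point maximum principle [3, 13]. That principle cannot be applied directly to $u$, because the diffusivities at the two points differ. We apply it instead to a time integral of the differences of $w=h(u)$. Fix $T>0$ and put
$$Z(\omega,\xi,t)=\|u(\omega,t)-u(\xi,t)\|_1,\qquad Z_0=\max Z(\cdot,\cdot,0),$$
$$W(\omega,\xi)=\int_0^Te^{-ct}\|w(\omega,t)-w(\xi,t)\|_1\,dt,\qquad S=\max W.$$

**Lemma 2.** *(a) We have $e^{-cT}\iint Z(\cdot,\cdot,T)\le|\Omega|^2(Z_0+\lambda S)$.*

*(b) For each $(\omega_0,\xi_0)\in\bar\Omega^2$ there is a Neumann function $f\in C^2(\bar\Omega)$ such that $f(\omega)-f(\xi)\le W(\omega,\xi)$ everywhere, with equality at $(\omega_0,\xi_0)$, and*
$$\Delta f(\omega_0)-\Delta f(\xi_0)\ge-Z_0-\lambda W(\omega_0,\xi_0).$$

*Proof.* Let $\sigma(\omega,\xi,t)=\operatorname{sgn}(u(\omega,t)-u(\xi,t))$. For fixed $\omega,\xi$ and almost every $t$, we have $Z_t=\sigma\cdot(u_t(\omega,t)-u_t(\xi,t))$. Lemma 1 and (1) give
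$$e^{-cT}Z(\omega,\xi,T)\le Z_0+\lambda W(\omega,\xi)+\int_0^Te^{-ct}\sigma\cdot\big(\Delta w(\omega,t)-\Delta w(\xi,t)\big)dt.\tag{3}$$
For every constant $a$, integration by parts gives $\int_\Omega\tanh((u_k-a)/\varepsilon)\Delta w_k\le0$. Letting $\varepsilon\to0$ yields $\int_\Omega\operatorname{sgn}(u_k-a)\Delta w_k\le0$. The last term of (3) therefore has nonpositive integral over $\Omega^2$, which proves (a).

For (b), take $f=\int_0^Te^{-ct}\sigma(\omega_0,\xi_0,t)\cdot w(\cdot,t)\,dt$ and use (1) and (3). ∎

We also need a standard observation. If $f_1(\omega)-f_2(\xi)-\phi(|\omega-\xi|)$ has an interior local maximum with $\omega\ne\xi$, then at that point
$$\Delta f_1(\omega)-\Delta f_2(\xi)\le4\phi''(|\omega-\xi|).\tag{4}$$
To see this, take an orthonormal basis with $e_1$ parallel to $\omega-\xi$. Then add the second derivatives in the directions $(e_1,-e_1)$ and $(e_i,e_i)$, $i\ge2$.

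**Proof of Theorem 1.** By Lemma 2(a), it suffices to prove $S\le C(\Omega,\lambda)Z_0$. We may assume that $S>0$ and $0\in\Omega$. At each maximum point considered below, we replace $W$ by the function $f(\omega)-f(\xi)$ of Lemma 2(b). The point remains a maximum after this replacement.

*Convex domains.* Choose $\kappa>0$ with $\lambda<\kappa^2<\pi^2/d^2$, and let $\phi(s)=\cos(\kappa(d-s)/2)$. On $[0,d]$ we have $\phi>0$, $\phi'\ge0$ and $4\phi''=-\kappa^2\phi$. Put
$$\Phi=\phi(|\omega-\xi|)+\varepsilon(|\omega|^2+|\xi|^2),$$
where $\varepsilon>0$ is so small that $4\phi''+4m\varepsilon+\lambda\Phi\le-\varepsilon$.

Let $K=\max W/\Phi>0$. Then $W-K\Phi$ attains its maximum, zero, off the diagonal. By convexity, $\Phi$ has strictly positive outward normal derivative in each variable. Since $f$ is Neumann, the maximum is interior. Lemma 2(b) and (4) give
$$-Z_0-\lambda K\Phi\le K(4\phi''+4m\varepsilon).$$
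Hence $K\le Z_0/\varepsilon$, as required.

*General domains.* Choose a closed ball $\bar B_r\subset\Omega$ centered at $0$, and let $\rho=r/(20m)$. On $\bar B_r\times\bar B_r$ put
$$\Phi=r^{-2}\big(|\omega|^2+|\xi|^2+ms(4r-s)\big),\qquad s=|\omega-\xi|.$$
Suppose first that $W-S\Phi$ has a positive maximum there. It is not on the diagonal, where $W=0$, or on the boundary, where $\Phi\ge1$. Lemma 2(b) and (4) then give
$$(4m/r^2-\lambda)S\le Z_0.$$

Otherwise, $W\le S\Phi\le S/2$ on $\bar B_\rho\times\bar B_\rho$. By [11, Lemma 1.1], there is $\eta\in C^2(\bar\Omega)$ that is positive in $\Omega$, vanishes on $\partial\Omega$, and has no critical point in $\bar\Omega\setminus B_\rho$. Normalize it by $\max\eta=1$, and set
$$\Theta=\tfrac14e^{K(\eta(\omega)+\eta(\xi)-2)}.$$
For large $K$, there is $\theta>0$ such that $(\Delta_\omega+\Delta_\xi)\Theta\ge\theta$ outside $B_\rho\times B_\rho$.

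At a maximum of $W+S\Theta$ over $\bar\Omega^2$ we have $W\ge3S/4$, so this point lies outside $B_\rho\times B_\rho$. It is interior, because the outward normal derivatives of $\Theta$ are negative. Taking the Laplacian in both variables and using Lemma 2(b), we obtain
$$(\theta-\lambda)S\le Z_0.$$
Thus $\lambda_*=\min\{4m/r^2,\theta\}$ works. ∎

### The $L^p$ norms with $p>1$

On an interval there is still a Lyapunov functional. Its weight depends on the distance between two points.

**Theorem 2.** *Let $\Omega=(0,L)$, $1<p<\infty$, and $\lambda=\min\{1,2^{2-p}\}\,\pi^2/(4L^2)$. For a solution of (2), let*
$$E(t)=\int_0^L\!\!\int_0^L\sin\frac{\pi|\omega-\xi|}{2L}\;\|u(\omega,t)-u(\xi,t)\|_{p,Q}^p\,d\omega\,d\xi.$$
*Then $E(t)\le e^{pct}E(0)$.*

*Proof.* Write $b(s)=\sin(\pi s/2L)$, $\lambda_0=\pi^2/(4L^2)$ and $\varphi(s)=|s|^{p-1}\operatorname{sgn}s$. Define
$$q_k(a,a')=\int_{a'}^a\varphi(s-a')h_k'(s)\,ds\ \ge0.$$
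Fix $t,k,\xi$, and let $P(\omega)=q_k(u_k(\omega),u_k(\xi))$.

For the moment, replace $\varphi$ by the smooth increasing function $s(s^2+\varepsilon)^{(p-2)/2}$. With $w=h(u)$, we then have
$$P''\ge\varphi\big(u_k(\omega)-u_k(\xi)\big)w_k''(\omega),\qquad P(\xi)=0,\qquad P'(0)=P'(L)=0.$$
Two integrations by parts give
$$\int_\xi^Lb(\omega-\xi)P''\,d\omega=-b'(L-\xi)P(L)-\lambda_0\int_\xi^Lb(\omega-\xi)P\,d\omega.$$
The boundary term is nonpositive, and the same argument applies on $[0,\xi]$. Letting $\varepsilon\to0$ and writing $b=b(|\omega-\xi|)$, we get
$$\int_0^Lb\,\varphi\big(u_k(\omega)-u_k(\xi)\big)w_k''(\omega)\,d\omega\le-\lambda_0\int_0^Lb\,P\,d\omega.$$

Now differentiate $E$. Use this inequality, the same inequality with $\omega$ and $\xi$ exchanged, and Lemma 1. With $a=u_k(\omega)$ and $a'=u_k(\xi)$, the result is
$$\frac{\dot E}p\le cE+\sum_k\iint b\Big[\lambda|a-a'|^{p-1}|h_k(a)-h_k(a')|-\lambda_0\big(q_k(a,a')+q_k(a',a)\big)\Big].$$
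For $a'<a$,
$$q_k(a,a')+q_k(a',a)=\int_{a'}^a\big[(s-a')^{p-1}+(a-s)^{p-1}\big]h_k'(s)\,ds.$$
The sum of powers is at least $\min\{1,2^{2-p}\}(a-a')^{p-1}$. Therefore $\dot E\le pcE$. ∎

The next theorem shows that the factor of four is a real loss, and that no positive constant works in higher dimensions.

**Theorem 3.** *Let $1<p\le\infty$, and suppose that one of the following holds:*

*(a) $\Omega=(0,L)$, $\lambda>\pi^2/(4L^2)$ and $n=2$;*

*(b) $m\ge2$, $\lambda>0$ and $n=m+2$.*

*Then there are a smooth, autonomous, globally Lipschitz $F$ on $\mathbb R^n$ and a smooth map*
$$h(x)=(H(x_1),x_2,\dots,x_n),\qquad 1\le H'\le K<\infty,$$
*such that $\sup M_p[J_F-\lambda J_h]<0$ and (2) has a smooth nonconstant steady state.*

The example is a feedback loop whose two halves act in different ranges of concentration. The first species affects the others only where it is low, and they affect it only where it is high. The Jacobian is therefore block triangular at each state, but diffusion closes the loop across space. The following lemma supplies the steady profile.

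**Lemma 3.** *Assume (a) or (b). There are $\varepsilon>0$ and smooth Neumann functions $w:\bar\Omega\to\mathbb R$ and $\tau:\bar\Omega\to\mathbb R^{n-1}$, with $w$ nonconstant, such that*
$$\Delta w+\lambda w=\gamma(w)+\chi(w)\beta(\tau),\qquad\Delta\tau=\mu(w).\tag{5}$$
*Here $\gamma,\chi,\beta,\mu$ are globally defined smooth functions with bounded first derivatives, and:*

1. *$\inf\gamma'>0$;*
2. *$\beta$ is bounded and nonnegative;*
3. *$\chi$ is bounded and nondecreasing, and vanishes on $(-\infty,2\varepsilon]$;*
4. *$\mu$ is constant on $[\varepsilon,\infty)$.*

The proof is in the Appendix.

**Proof of Theorem 3.** We choose constants $\eta>0$ and $K\ge1$ below. Let $H$ be smooth, with $H(a)=a$ for $a\le\varepsilon$. Let $H'$ increase from $1$ to $K$ on $[\varepsilon,\varepsilon+\varepsilon/K]$ and equal $K$ afterwards. Then $H'=1$ where $H\le\varepsilon$, and $H'=K$ where $H\ge2\varepsilon$.

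For $(a,z)\in\mathbb R\times\mathbb R^{n-1}$, write $H=H(a)$ and set
$$F(a,z)=\big(\lambda H-\gamma(H)-\chi(H)\beta(z/\eta),\ -\eta\mu(H)\big).$$
This vector field is globally Lipschitz. By (5), $u=(H^{-1}(w),\eta\tau)$ is a nonconstant steady state. Moreover,
$$J_F-\lambda J_h=-\begin{pmatrix}(\gamma'+\chi'\beta)H'&\eta^{-1}\chi\,\nabla\beta^T\\ \eta\mu'H'&\lambda I\end{pmatrix}.$$
Let $\kappa=\min\{\lambda,\inf\gamma'\}$, and fix $\eta$ with $\eta\sup\|\mu'\|_p\le\kappa/2$.

Where $H\le2\varepsilon$, the upper right block vanishes. The lower left block has norm at most $\kappa/2$, since $\mu'(H)\ne0$ implies $H'=1$. So the measure is at most $-\kappa/2$.

Where $H\ge2\varepsilon$, the lower left block vanishes, and $(\gamma'+\chi'\beta)H'\ge\kappa K$. The upper right block has norm at most a constant $C$ independent of $K$. For $1<p<\infty$ we use the formula
$$M_p[A]=\max_{\|y\|_p=1}\sum_i|y_i|^{p-1}\operatorname{sgn}(y_i)(Ay)_i.$$
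For $y=(y_1,y')$, the sum is at most
$$-\kappa K|y_1|^p+C|y_1|^{p-1}\|y'\|_p-\kappa\|y'\|_p^p.$$
Since $p>1$, Young's inequality bounds this by $-\kappa/2$ when $K$ is large. For $p=\infty$, the measure is at most $\max\{C-\kappa K,-\lambda\}$, which is also at most $-\kappa/2$ for large $K$. ∎

Theorems 1–3, together with $\Lambda_p\le\lambda_2$, give the table in the Introduction. In particular:

**Corollary 1.** *On $(0,L)$ we have $\Lambda_1=\lambda_2$, and $\Lambda_p=\lambda_2/4$ for $1<p\le2$. On a smooth bounded domain of dimension $m\ge2$, we have $\Lambda_p>0$ if and only if $p=1$.*

**Remark 1.** If $\lambda\le\lambda_2$ in Theorem 3, then every uniform solution is linearly stable against all nonconstant modes, by Section 3. The pattern therefore exists without any Turing instability. Also, two species are necessary in case (a) when $\lambda<\lambda_2$, since for one species all the measures coincide and Theorem 1 applies.

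**Remark 2.** We do not determine $\Lambda_p(0,L)$ for $p>2$, or the exact value of $\Lambda_1$ for $m\ge2$. We make no claim about the stability of the patterns.

## 5 Synchronization in a nonlinearly coupled system of ODEs

Let $\mathcal G$ be a connected, simple, undirected, unweighted graph on $N\ge2$ nodes. Write $\mathcal L$ for its Laplacian, $\lambda_2$ for its algebraic connectivity, and $i\sim j$ for adjacency. We consider
$$\dot x_i=F(x_i,t)+\sum_{j\sim i}\big(h(x_j)-h(x_i)\big),\qquad x_i\in V.\tag{6}$$
Define $\Lambda_p(\mathcal G)$ as in Definition 1, now requiring $x_i-x_j\to0$ for all $i,j$ along every solution defined for all $t\ge0$. The same scalar example shows that $\Lambda_p(\mathcal G)\le\lambda_2$.

A *non-edge* is a pair of distinct nonadjacent nodes.

**Definition 2.** Suppose that $\mathcal G$ is not complete. Let $\delta(\mathcal G)$ be the supremum of the numbers $\lambda$ for which there are weights $b_{ij}=b_{ji}$, positive on non-edges and zero on edges, such that
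$$\sum_{l\sim j}(b_{ij}-b_{il})\ge\lambda b_{ij}\quad\text{for every ordered non-edge }(i,j).\tag{7}$$

For fixed $\lambda$, this is a linear feasibility problem. It also has a probabilistic meaning, which we do not use in the proofs. Place two tokens on a non-edge. At each moment an adversary chooses which token performs the continuous-time random walk, and the game ends when the tokens become adjacent. Condition (7) says that $e^{\lambda t}b$ is a supermartingale under every schedule. This is a variant of the meeting game of Coppersmith, Tetali and Winkler [7].

**Theorem 4.** *If $\mathcal G$ is not complete, then $\Lambda_2(\mathcal G)=\delta(\mathcal G)$. More precisely, for $p=2$:*

*(a) If $0<\lambda<\delta(\mathcal G)$, there are positive weights $b_{ij}$ on all pairs, depending only on $\mathcal G$ and $\lambda$, such that $E=\sum_{i<j}b_{ij}\|x_i-x_j\|_{2,Q}^2$ satisfies $E(t)\le e^{2ct}E(0)$.*

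*(b) If $\lambda>\delta(\mathcal G)$, then for some $n$ there is a smooth autonomous system (6) with $c(\lambda)<0$ and a nonsynchronous equilibrium.*

For the proof we need some notation and two known results. Given symmetric weights $b$, let $B$ be their Laplacian, so that $B_{ij}=-b_{ij}$ for $i\neq j$ and $B\mathbf 1=0$. Put $A=B(\mathcal L-\lambda I)$. Its row and column sums vanish. Direct multiplication gives, for $i\ne j$,
$$-A_{ij}=\begin{cases}\displaystyle\sum_{l\sim j}(b_{ij}-b_{il})-\lambda b_{ij},&i\not\sim j,\\[2mm] \displaystyle(\deg j+1-\lambda)b_{ij}+\sum_{l\not\sim j,\ l\ne j}b_{il},&i\sim j.\end{cases}\tag{8}$$

A *module* is a nonempty set of nodes such that each outside node is adjacent to all or to none of them.

- **Fiedler [9].** In a graph that is not complete, any set of nodes whose removal disconnects the graph has at least $\lambda_2$ elements.
- **Gallai [12].** Suppose that a graph has at least two nodes, and that it and its complement are both connected. Then its maximal proper modules partition the nodes. The quotient graph has at least four nodes, and its only modules are singletons and the whole set. Any two non-edges of the quotient are joined by a sequence of non-edges in which each step has the form $\{i,l\}\to\{i,j\}$ with $j\sim l$.

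**Lemma 4.** *Let $\lambda>0$, and suppose that no system as in Theorem 4(b) exists for this $\lambda$. Partition the nodes into at least two modules. Then there are symmetric weights $b\ge0$, not all zero, that vanish within parts, are constant on each pair of parts, and satisfy (7) for all non-edges between different parts.*

The proof is in the Appendix.

**Proof of Theorem 4.** (a) Take weights satisfying (7) for a number larger than $\lambda$. Give each edge a small positive weight, so that (7) still holds for $\lambda$. A node of minimum degree belongs to a non-edge, so (7) shows that $\lambda$ is at most the minimum degree. By (8), $A_{ij}\le0$ for all $i\ne j$.

Let $y^k\in\mathbb R^N$ collect the $k$th components of the $x_i$. By Lemma 1,
$$\tfrac12\dot E\le cE-\sum_k(y^k)^TA\,h_k(y^k),$$
where $h_k$ acts entrywise. Let $\Psi$ be a primitive of $h_k$; it is convex. For $y=y^k$, the vanishing row and column sums of $A$ give
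$$y^TA\,h_k(y)=\sum_{i\ne j}(-A_{ij})(y_j-y_i)h_k(y_j)\ge\sum_{i\ne j}(-A_{ij})\big(\Psi(y_j)-\Psi(y_i)\big)=0.$$
Hence $\dot E\le2cE$.

(b) Suppose that no such system exists for some $\lambda>0$. We show that $\lambda\le\delta(\mathcal G)$. The scalar linear example shows that $\lambda\le\lambda_2$.

Set $b=0$ on edges. The inequalities (7) then decouple over the connected components of the complement of $\mathcal G$. Let $U$ be such a component, with $|U|\ge2$. Every node outside $U$ is adjacent to all of $U$. We use the following observation.

> If a module has at least $\lambda$ outside neighbors, then the choice $b=1$ on its non-edges satisfies (7) for those non-edges.

Indeed, each outside neighbor contributes $1$ to the sum in (7), and the remaining terms are nonnegative.

If the graph induced on $U$ is disconnected, Fiedler's bound shows that the observation applies to $U$ itself.

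Otherwise, partition $U$ by Gallai's theorem, and add the nodes outside $U$, if there are any, as one more part. Take weights from Lemma 4. For $i,j,l$ in three different parts, (7) implies
$$b_{il}>0,\quad j\sim l,\quad j\not\sim i\quad\Longrightarrow\quad b_{ij}>0.\tag{9}$$

Some pair of parts has positive weight. If these two parts are adjacent, then a third part is adjacent to exactly one of them. When both lie in $U$, this holds because the quotient has no module of size two. When one lies outside $U$, take a part that is not adjacent to the other one. So by (9), some nonadjacent pair of parts has positive weight. By (9) and Gallai's theorem, all nonadjacent pairs of parts do.

Now reset the weights on edges to zero, which preserves (7). Set $b=1$ on the non-edges inside each part of $U$. These weights do not occur in the inequalities for non-edges between parts. The outside neighbors of each part of $U$ separate it from a nonadjacent part, so there are at least $\lambda_2\ge\lambda$ of them. The observation therefore applies to each part, and all of (7) holds on $U$. ∎

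### 5.1 Some special graphs

The following table summarizes the results for several of the families considered in [1].

| graph | $\Lambda_1=\lambda_2$ | $\Lambda_2$ |
|---|---|---|
| complete, $N$ nodes | $N$ | $N$ |
| linear, $N\ge3$ nodes | $4\sin^2\dfrac\pi{2N}$ | $4\sin^2\dfrac\pi{4N-6}$ |
| rook, $K_a\times K_b$ with $a,b\ge2$ | $\min\{a,b\}$ | $2$ |
| cube, $\{0,1\}^d$ with $d\ge2$ | $2$ | at most $\dfrac{d(d-1)}{2^d-d-1}$ |

For a node $i$ that belongs to a non-edge, let $\mathcal L^{(i)}$ be the principal submatrix of $\mathcal L$ on the nodes distinct from and not adjacent to $i$.

**Proposition 1.** *Suppose that $\mathcal G$ is not complete.*

1. *$\Lambda_2(\mathcal G)$ is at most the smallest eigenvalue of each $\mathcal L^{(i)}$.*
2. *If every non-edge has exactly $s$ common neighbors, then $\Lambda_2(\mathcal G)=s$.*
3. *If all degrees are at most $d$ and $N>d+1$, then $\Lambda_2(\mathcal G)\le d(d-1)/(N-d-1)$.*

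*Proof.* Condition (7) reads $\mathcal L^{(i)}b_{i\cdot}\ge\lambda b_{i\cdot}$. Pairing it with a nonnegative Perron–Frobenius eigenvector proves 1. In case 2 we have $\mathcal L^{(i)}\mathbf 1=s\mathbf 1$, so $b=1$ satisfies (7) with $\lambda=s$, and part 1 gives the reverse bound. For 3, evaluate the Rayleigh quotient of $\mathcal L^{(i)}$ at $\mathbf 1$. ∎

Part 2 gives $\Lambda_2=1$ for stars with at least two leaves, and $\Lambda_2=2$ for the rook graphs above. Part 3 gives the bound for cubes. It also shows that $\Lambda_2=O(1/N)$ on every family of bounded degree, including expanders.

#### Complete graphs

Here
$$\dot x_i-\dot x_j=F(x_i,t)-F(x_j,t)-N\big(h(x_i)-h(x_j)\big).$$
As in [1, 21], this gives $\|x_i-x_j\|_p(t)\le e^{c(N)t}\|x_i-x_j\|_p(0)$. Hence $\Lambda_p=N$ for every $p$.

#### Linear graphs

**Proposition 2.** *On the linear graph with $N\ge3$ nodes, $\Lambda_2=4\sin^2(\pi/(4N-6))$. The number $\lambda_2=4\sin^2(\pi/2N)$ is $1$-admissible, so $\Lambda_1=\lambda_2$.*

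*Proof.* Let $\lambda=4\sin^2(\pi/(4N-6))$ and $s_r=\sin\big((r-1)\pi/(2N-3)\big)$. Then
$$0=s_1<s_2<\dots<s_{N-1}=s_N,\qquad 2s_r-s_{r-1}-s_{r+1}=\lambda s_r.$$
So $b_{ij}=s_{|i-j|}$ satisfies (7), with equality throughout when $i=1$. Theorem 4 and Proposition 1 give $\Lambda_2=\lambda$.

For $p=1$ we use the weights of [1]. Put $e_i=\|x_{i+1}-x_i\|_1$ and $z_i=\|h(x_{i+1})-h(x_i)\|_1$, with $z_0=z_N=0$. By Lemma 1 and (1), for almost every $t$,
$$\dot e_i\le c(\lambda_2)e_i+(\lambda_2-2)z_i+z_{i-1}+z_{i+1}.$$
Multiply by $\sin(i\pi/N)$ and sum over $1\le i<N$. All terms in $z$ cancel. Hence $\sum_i\sin(i\pi/N)e_i$ is at most $e^{c(\lambda_2)t}$ times its initial value. ∎

#### Cartesian products

**Proposition 3.** *If $\mathcal G$ is a Cartesian product of linear and complete graphs, then $\Lambda_1(\mathcal G)=\lambda_2(\mathcal G)$.*

*Proof.* Suppose that $c(\lambda_2(\mathcal G))<0$. Write $\mathcal G=\mathcal G_1\times\mathcal H$, where $\mathcal G_1$ is any one factor. As in [1], regard each copy of $\mathcal H$ as a single compartment.

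The diffusion inside such a compartment adds to its Jacobian a matrix with nonnegative off-diagonal entries and zero column sums. This matrix has $L^1$ measure zero. Since $\lambda_2(\mathcal G_1)\ge\lambda_2(\mathcal G)$, the results above apply on $\mathcal G_1$. So the differences along each factor tend to zero. ∎

## 6 Appendix

### Proof of Lemma 3

**Step 1: Green functions and a barrier.** We choose points $\xi_1,\dots,\xi_{n-1}$, functions $G_j$, and a radius $\rho$. Let $B_j$ and $2B_j$ be the intersections with $\bar\Omega$ of the open balls of radii $\rho$ and $2\rho$ about $\xi_j$. We also construct a smooth Neumann function $\psi\ge0$ that vanishes near every $\xi_j$ and satisfies
$$\Delta\psi+\lambda\psi\ge0\ \text{ on }\bar\Omega,\qquad\Delta\psi+\lambda\psi>0\ \text{ outside }\textstyle\bigcup_jB_j.\tag{10}$$

*Case (a).* Take $\xi_1=0$ and $G_1(\omega)=-(L-\omega)^2/(2L)$. Choose $\rho<L/2$ so small that $\kappa=\pi/(2(L-\rho))$ satisfies $\kappa^2<\lambda$. This is the only use of the assumption on $\lambda$.

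On $\mathbb R$, let $\psi_0(\omega)=\cos\kappa(L-\omega)$ for $|L-\omega|\le L-\rho$, and $\psi_0=0$ elsewhere. Then $\psi_0''\ge-\kappa^2\psi_0$ in the sense of distributions. Convolve $\psi_0$ with a standard even mollifier supported in $[-\rho/2,\rho/2]$. The result $\psi$ vanishes on $[0,\rho/2]$, is positive on $[\rho,L]$, and satisfies (10). Near $L$ it is a multiple of $\cos\kappa(L-\omega)$.

*Case (b).* Let $\Gamma$ be the radial fundamental solution of $\Delta$. Since $m\ge2$, it tends to $-\infty$ at the origin, and $\nabla\Gamma(\omega)$ is a positive multiple of $\omega/|\omega|^m$. For $\xi\in\Omega$, solve
$$\Delta R_\xi=-1/|\Omega|,\qquad\partial_{\mathbf n}R_\xi=-\partial_{\mathbf n}\Gamma(\cdot-\xi).$$
By elliptic regularity, $R_\xi$ is smooth on $\bar\Omega$, and $\nabla R_\xi$ is uniformly bounded for $\xi$ in a compact subset of $\Omega$.

Let $\xi_1,\dots,\xi_{m+1}$ be the vertices of a small regular simplex about a fixed interior point, and put $G_j=\Gamma(\cdot-\xi_j)+R_{\xi_j}$. If the simplex is small enough, the singular terms dominate. Then for each $j$ the $m$ vectors $\nabla G_i(\xi_j)$, $i\ne j$, are linearly independent. So there is $r>0$ such that the balls $B(\xi_j,2r)$ are disjoint, lie in $\Omega$, and $(G_i)_{i\ne j}$ is a coordinate chart on the $j$th ball.

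Choose a smooth $\zeta:\mathbb R\to[0,1]$, equal to $1$ near $-\infty$ and to $0$ near $+\infty$, such that $\zeta(G_j)=0$ outside $B(\xi_j,r)$ for every $j$. Then choose $\rho<r/2$ so that $\zeta(G_j)=1$ on $2B_j$.

Let $\Sigma=\sum_jG_j$. Away from the poles, $\Delta\Sigma=-b_0$, where $b_0=(m+1)/|\Omega|$. Fix $\ell>0$ with $\lambda\ell e^{-1/\ell}>b_0$. Define a smooth function $\phi$ by
$$\phi(t)=0\ \ (t\le0),\qquad\phi''(t)=t^{-3}e^{-1/t}\vartheta(t)\ \ (t>0),$$
where the smooth cutoff $0\le\vartheta\le1$ equals $1$ for $t\le\ell$ and $0$ for $t\ge\ell+1$. Then $0\le\phi'\le1$. Also $\phi(t)=te^{-1/t}$ on $(0,\ell]$, and $\phi$ is affine on $[\ell+1,\infty)$.

At the poles, $\Sigma\to-\infty$ and $|\nabla\Sigma|\to\infty$. So for large $t_0$, the set $\{\Sigma+t_0\le\ell+1\}$ lies in $\bigcup_jB_j$, and $|\nabla\Sigma|^2\ge b_0(\ell^3+\ell^2)$ on it. Let $\psi=\phi(\Sigma+t_0)$. With $t=\Sigma+t_0$,
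$$\Delta\psi+\lambda\psi=\phi''(t)|\nabla\Sigma|^2-b_0\phi'(t)+\lambda\phi(t).$$
For $0<t\le\ell$ this is positive, because $\phi'=(t^3+t^2)\phi''$ there. For $t\ge\ell$ it is at least $\lambda\phi(\ell)-b_0>0$. This proves (10). Outside $\bigcup_jB_j$, the function $\psi$ is affine in $\Sigma$.

**Step 2: the function $w$.** Choose $0<\varepsilon<\rho^2/4$ so small that $\psi$ vanishes within distance $3\sqrt\varepsilon$ of each $\xi_j$. Fix numbers $0<a_1<\dots<a_{n-1}<a_n=\varepsilon$. Take a smooth function $v$ such that:

- $v=a_j+|\omega-\xi_j|^2$ on $B_j$;
- $v\ge\rho^2$ outside $\bigcup_jB_j$;
- $v$ is constant outside $\bigcup_j2B_j$.

Let $w=v+C_0\psi$ and $g=\Delta w+\lambda w$, with $C_0>0$. Then $w$ is Neumann and nonconstant. The sets $\{w\le4\varepsilon\}$ and $\{v\le4\varepsilon\}$ coincide, and $w=v$ near them. By (10), for large $C_0$,
$$g=2m+\lambda w\ \text{ where }w\le4\varepsilon,\qquad g>2m+4\lambda\varepsilon\ \text{ elsewhere}.$$

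Choose a smooth concave $\gamma$ such that
$$\gamma(s)=2m+\lambda s\ \ (s\le3\varepsilon),\qquad\inf\gamma'>0,\qquad\gamma(\max w)\le2m+4\lambda\varepsilon.$$
Then $f=g-\gamma(w)$ is nonnegative. It vanishes where $w\le3\varepsilon$, and it is positive outside $\bigcup_jB_j$.

**Step 3: the function $\tau$.** If $\nu\geq0$ is a nonzero smooth bump supported in $(a_i,a_{i+1})$, then $\int_{B_j}\nu(w)$ is positive for $j\le i$ and zero for $j>i$. Inverting this triangular system gives functions $\nu_i\in C_c^\infty((0,\varepsilon))$ such that $\int_{B_j}\nu_i(w)$ is $1$ for $j=i$ and $0$ otherwise. Put $\mu_i=\nu_i-1/|\Omega|$.

In case (a), let $\tau_1'(\omega)=\int_0^\omega\mu_1(w)$ and $\tau_1(L)=0$. In case (b), let $\tau_i=\Gamma*\nu_i(w)+R_{\xi_i}$. In both cases $\Delta\tau=\mu(w)$, and
$$\tau=G:=(G_1,\dots,G_{n-1})\quad\text{where }w\ge\varepsilon.\tag{11}$$
In case (a) this follows by integration. In case (b) it follows from Newton's theorem, because $\nu_i(w)$ is radial in each $B_j$ and has the masses just prescribed. In both cases $\tau$ is Neumann.

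**Step 4: the function $\beta$.** We find a smooth $\beta\ge0$, bounded and with bounded gradient, such that $\beta(G)=f$ away from the points $\xi_j$.

In case (a), $G_1$ is a diffeomorphism from $[0,L)$ onto $[-L/2,0)$. Near $L$, both $w$ and $w''$ are entire functions of $(L-\omega)^2=-2LG_1$. Thus $f\circ G_1^{-1}$ is smooth on $[-L/2,0]$. It vanishes near $-L/2$ and is positive at $0$. It therefore has a nonnegative, smooth, compactly supported extension $\beta$.

In case (b), outside $\bigcup_j2B_j$ the function $w$ is affine in $\Sigma$, its Laplacian is constant, and $f>0$. So $f=f_0(\Sigma)$ there, for some nonnegative $f_0\in C_c^\infty(\mathbb R)$. On $B(\xi_j,r)$, the chart gives $f=f_j((G_i)_{i\ne j})$ for some nonnegative $f_j\in C_c^\infty(\mathbb R^m)$. Set
$$\beta(y)=\sum_j\zeta(y_j)f_j\big((y_i)_{i\ne j}\big)+f_0\Big(\sum_jy_j\Big)\prod_j\big(1-\zeta(y_j)\big).$$
At $y=G(\omega)$, at most one $\zeta(y_j)$ is nonzero, and in that case $\omega\in B(\xi_j,r)$. The product vanishes when $\omega\in\bigcup_j2B_j$. Hence $\beta(G)=f$.

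Finally, let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,2\varepsilon]$ and to $1$ on $[3\varepsilon,\infty)$. Since $f=0$ where $w\le3\varepsilon$, (11) gives $\chi(w)\beta(\tau)=f$ everywhere. This proves (5). ∎

### Proof of Lemma 4

Since the parts are modules, $\mathcal L$ preserves the vectors that are constant on each part. For a part $R$, let $\mathbf 1_R$ be its indicator vector and put $g_R=(\mathcal L-\lambda I)\mathbf 1_R$.

Form a matrix $\Pi$ as follows. Its columns are indexed by ordered pairs $(P,R)$ of distinct parts. Its rows are indexed by unordered pairs of distinct parts, represented by nodes $i,j$. The entries are
$$\big(\mathbf 1_P(i)-\mathbf 1_P(j)\big)\big(g_R(i)-g_R(j)\big).$$
By Ville's theorem of the alternative [10], either $\Pi\alpha>0$ entrywise for some $\alpha\ge0$, or $\Pi^T\bar b\le0$ for some nonzero $\bar b\ge0$.

Suppose that the first alternative holds. We may assume that all $\alpha_{PR}$ are positive. Introduce one species for each pair $(P,R)$, and give it the value $\mathbf 1_P(i)-\varepsilon\mathbf 1_R(i)$ at node $i$. This defines states $x_i$. Choose smooth increasing functions $h_{PR}$ with
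$$h_{PR}(-\varepsilon)=-\alpha_{PR},\qquad h_{PR}(0)=0,\qquad h_{PR}(1)=\varepsilon\alpha_{PR}.$$
Put $y_i=\lambda h(x_i)-\sum_j\mathcal L_{ij}h(x_j)$. Both $x_i$ and $y_i$ depend only on the part containing $i$.

For $i,j$ in different parts, $(x_i-x_j)\cdot(y_i-y_j)$ tends to the corresponding entry of $\Pi\alpha$ as $\varepsilon\to0$. Fix $\varepsilon$ so that all these products are positive. For small $s>0$, the map $x_i\mapsto x_i-sy_i$ then has Euclidean Lipschitz constant less than $1$.

We extend this map in the manner of Minty [17]. First make it constant on a small ball around each $x_i$, keeping the Lipschitz constant below $1$. By Kirszbraun's theorem, it extends to the whole space with the same constant. Mollifying gives a smooth strict contraction $\mathcal T$ with $\mathcal T(x_i)=x_i-sy_i$. Define
$$F(x)=\lambda h(x)+\frac{\mathcal T(x)-x}{s}.$$
Then $\sup M_2[J_F-\lambda J_h]<0$ and $F(x_i)=\sum_j\mathcal L_{ij}h(x_j)$. Thus $(x_i)$ is a nonsynchronous equilibrium, contrary to the hypothesis.

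So the second alternative holds. Spread each entry of $\bar b$ evenly over the pairs of nodes joining its two parts, and put zero weight within parts. For the resulting weights $b$, the inequality $\Pi^T\bar b\le0$ says that
$$\mathbf 1_P^TA\,\mathbf 1_R\le0\qquad(P\ne R).$$
If $P$ and $R$ are nonadjacent, the first line of (8) shows that $A_{ij}$ has the same value for all $i\in P$ and $j\in R$. Each of these entries is therefore nonpositive, which is (7). ∎
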